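\documentclass[english,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\Osc}{\mathrm{Osc}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}

\begin{document}

\begin{center}
{\Large \textbf{Approximate Bayesian Computation for Smoothing:\\[2pt] A Short Proof of the Error Bound}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider smoothed additive functionals in hidden Markov models (HMMs) whose observation density can be sampled but not evaluated. Martin, Jasra, Singh, Whiteley and McCoy \cite{martin} estimate these by combining Approximate Bayesian Computation (ABC) with forward-only sequential Monte Carlo (SMC). Their main theorem bounds the $\mathbb{L}_p$ error by $(n+1)[a_p\delta(\epsilon)^5/\sqrt{N}+C\epsilon]$, where $n$ is the time horizon, $N$ the number of particles, $\epsilon$ the tolerance and $\delta(\epsilon)\geq 1$ the ratio of the upper and lower bounds of the ABC kernel. We give a short proof under the same assumptions, with explicit constants and with $\delta(\epsilon)$ in place of $\delta(\epsilon)^5$. A single telescoping sum compares the particles directly with the exact model. No bound on the error of a filter is needed, and the only result quoted in the proof is Hoeffding's inequality.
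\end{abstract}

\section{Introduction}\label{sec:intro}

A hidden Markov model describes observations $\{Y_k\}_{k\geq0}$ in $\Y\subseteq\mathbb{R}^{d_y}$ through an unobserved Markov chain $\{X_k\}_{k\geq0}$ in $\X\subseteq\mathbb{R}^{d_x}$; see \cite{cappe} for background. The chain has initial density $\eta_0$ and transition density $f(x_{k-1},x_k)$. Given the chain, the observations are independent and $Y_k$ has density $g(x_k,y_k)$. Densities are taken w.r.t.~$\sigma$-finite measures, written $dx$ and $dy$. For fixed data $y_{0:n}$, the quantity of interest is
\begin{equation}
\mathbb{E}[\mathcal{V}_n(X_{0:n})|y_{0:n}],\qquad \mathcal{V}_n(x_{0:n})=\sum_{k=0}^n v_k(x_k).
\label{eq:target}
\end{equation}

When $g$ cannot be evaluated, one can let each particle simulate a pseudo-observation and weight it by how close this falls to the data \cite{djp,jasra}. In \cite{martin} these weights are used in the forward-only smoother of \cite{dds2}. The main result there, Theorem 4.1, bounds the distance between \eqref{eq:target} and the resulting estimate $\Xi_n[\epsilon,N,\mathcal{V}_n,y_{0:n}]$.

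The proof in \cite{martin} passes through the smoothing expectation of an auxiliary ABC model, and so has two halves. The \emph{ABC error} is bounded by a perturbation analysis of products of backward kernels, starting from a time-uniform bound on the bias of the ABC filter \cite[Theorem 2]{jasra}. The \emph{SMC error} is bounded by a time-uniform estimate for particle filters \cite[Theorem 7.4.4]{delmoral} and an adaptation of the semigroup analysis of \cite[Theorem 3.2]{dds1}.

Each half has also been treated elsewhere. For a fixed model, \cite{dds2} and \cite{dubarry} bound the SMC error; they obtain the better order $\sqrt{n/N}+n/N$, with constants whose dependence on the weights is left unspecified. An $\mathcal{O}(n\epsilon)$ bound on the bias, which covers ABC, is given in \cite[Theorem 4.10]{gloaguen}, and a related bound for variational smoothers in \cite[Proposition 3.1]{chagneux}. A proof assembled from these works still has two halves, each with its own error decomposition and forgetting estimates, and one must then trace $\epsilon$ through the constants.

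Our observation is that the split can be dropped. We follow the particles up to time $k$ and complete the calculation with the \emph{exact} model, although this is not the model that the particles target. Passing from $k-1$ to $k$ is then one step of self-normalized importance sampling with slightly biased weights, and its test function has bounded oscillation whatever the earlier particles have done. Each step costs $\mathcal{O}(\delta(\epsilon)/\sqrt{N}+\epsilon)$, and there are $n+1$ steps.

The ingredients have precedents. The closest is the telescoping sum of \cite{douc} and \cite[equation (9)]{dubarry}, which interpolates in the same way, on path space, using the model that the particles do target. Propagating local errors of any origin by the exact model is familiar for filters, see \cite{legland} and recently \cite{dmgerber}, and it underlies the deterministic bound of \cite{chagneux}. Joining a forward quantity to a backward one is the idea of two-filter smoothing \cite{briers}, and the contraction argument we use is Doeblin's. Our contributions are to:
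\begin{itemize}
\item prove Theorem 4.1 of \cite{martin} from one elementary lemma and Hoeffding's inequality, without reference to the ABC filter or the ABC smoother
\item reduce the factor $\delta(\epsilon)^5$ to $\delta(\epsilon)$, at no extra cost
\item show, as a supplement, that the same lemma covers indicator kernels.
\end{itemize}

Section \ref{sec:approach} recalls the ABC approximation and the assumptions, and Section \ref{sec:simulation} the algorithm. The main theorem is proved in Section \ref{sec:theory}, and Section \ref{sec:summary} is a summary. The one lemma that the proof needs is in Appendix \ref{app:tech}. Appendices \ref{app:abc} and \ref{app:ind} contain the proofs of two by-products, on which the main theorem does not depend.

\subsection{Notations}

All sets and functions are measurable. For a measure $\mu$ and a bounded function $h$ we write $\mu(h)=\int h\,d\mu$, $\|h\|=\sup|h|$ and $\Osc(h)=\sup h-\inf h$. An integral with no measure displayed is over $\X$ w.r.t.~$dx$. On $\mathbb{R}^{d_y}$, $|\cdot|$ is the $L_1$-norm. The data are fixed, $g_k(x):=g(x,y_k)$, and $\|\cdot\|_p$ is the $\mathbb{L}_p$-norm over the randomness of the algorithm.

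\section{ABC Approximation}\label{sec:approach}

\subsection{ABC Smoothing Approximation}

The expectation \eqref{eq:target} is taken under the probability density proportional to
\begin{equation}
\eta_0(x_0)g_0(x_0)\prod_{k=1}^n f(x_{k-1},x_k)g_k(x_k).
\label{eq:smoother}
\end{equation}
For $\epsilon>0$, let $\phi_\epsilon(y,u)\propto\phi\big(\frac{u-y}{\epsilon}\big)$ be the ABC kernel, normalized to be a probability density in $u\in\Y$. Replacing each $g_k$ in \eqref{eq:smoother} by
$$
g_k^\epsilon(x):=\int_\Y\phi_\epsilon(y_k,u)g(x,u)du
$$
gives the ABC smoothing distribution, whose expectation is written $\mathbb{E}^\epsilon[\cdot|y_{0:n}]$.

\subsection{ABC Error}

We work under the assumption of \cite{martin}.
\begin{itemize}
\item[(\textbf{A1})]
\begin{enumerate}
\item For some $1<\rho<\infty$, both $f$ and $g$ take all their values in $[\rho^{-1},\rho]$.
\item For some $L<\infty$, $|g(x,y)-g(x,y')|\leq L|y-y'|$ for all $x\in\X$ and $y,y'\in\Y$.
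\item There are positive finite functions $\underline{\alpha},\overline{\alpha}$ and a constant $M<\infty$ such that, for all $\epsilon>0$ and $y\in\Y$,
$$
\underline{\alpha}(\epsilon)\leq\phi_\epsilon(y,\cdot)\leq\overline{\alpha}(\epsilon),\qquad
\int_\Y\phi_\epsilon(y,u)du=1,\qquad
\int_\Y|u-y|\phi_\epsilon(y,u)du\leq M\epsilon.
$$
We set $\delta(\epsilon):=\overline{\alpha}(\epsilon)/\underline{\alpha}(\epsilon)$.
\item The functional is as in \eqref{eq:target}, with $\overline{v}:=\sup_k\|v_k\|<\infty$.
\end{enumerate}
\end{itemize}

In \cite{martin} the normalizing constant of the kernel is left implicit, and the moment condition is written $\int|z|\phi(z)dz<\infty$. Part 3 states that condition at scale $\epsilon$, through the change of variables $u=y+\epsilon z$. In this form it also applies to kernels truncated to $\Y$; for instance, $\phi_\epsilon(y,u)\propto e^{-|u-y|/\epsilon}$ on a bounded interval satisfies it with $M=1$. We do not need the monotonicity of $\delta$ that is assumed in \cite{martin}.

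Since $g_k^\epsilon(x)-g_k(x)=\int_\Y\phi_\epsilon(y_k,u)[g(x,u)-g(x,y_k)]du$, (A1) gives
\begin{equation}
|g_k^\epsilon-g_k|\leq LM\epsilon\leq\rho LM\epsilon\,g_k.
\label{eq:local_bias}
\end{equation}
Also $\rho^{-1}\leq g_k^\epsilon\leq\rho$, because $g_k^\epsilon$ is an average of values of $g$. Throughout we put
$$
K:=4\rho^2\overline{v},\qquad C:=\rho LMK.
$$

\subsubsection{Result}

The following bound is Theorem 2.1 of \cite{martin}, where it is one half of the main proof. Here it is a by-product, derived in Appendix \ref{app:abc}.

\begin{theorem}\label{theo:abc}
Assume (A1). Then for all $\epsilon>0$, $n\geq0$ and $y_{0:n}$,
$$
|\mathbb{E}[\mathcal{V}_n(X_{0:n})|y_{0:n}]-\mathbb{E}^\epsilon[\mathcal{V}_n(X_{0:n})|y_{0:n}]|\leq C\epsilon(n+1).
$$
\end{theorem}

\section{Simulation-Based Methods}\label{sec:simulation}

\subsection{SMC for ABC}

The algorithm analysed in \cite{martin} proposes from the state dynamics and resamples multinomially at every step. It can be written as follows.
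\begin{itemize}
\item 0. Set $k=0$ and $q_0=\eta_0$.
\item 1. Independently for $i\in\{1,\dots,N\}$, draw $(X_k^i,U_k^i)$ from the density $q_k(x)g(x,u)$. Set
$$
G_k^i=\phi_\epsilon(y_k,U_k^i),\qquad \mu_k=\frac{\sum_{i=1}^NG_k^i\,\delta_{X_k^i}}{\sum_{i=1}^NG_k^i}.
$$
\item 2. If $k=n$, stop. Otherwise increase $k$ by one and return to step 1 with
\begin{equation}
q_k(x)=\int\mu_{k-1}(dz)f(z,x).
\label{eq:q}
\end{equation}
\end{itemize}
Drawing from the mixture \eqref{eq:q} is the same as resampling an ancestor and moving it by $f$. Let $\mathscr{F}_k$ be generated by the draws up to time $k$, with $\mathscr{F}_{-1}$ trivial. Integrating out $U_k^i$ shows that, for a bounded function $\varphi$ which may depend on the draws up to time $k-1$,
\begin{equation}
\mathbb{E}[G_k^i\varphi(X_k^i)\,|\,\mathscr{F}_{k-1}]=\int q_kg_k^\epsilon\varphi.
\label{eq:cond_mean}
\end{equation}

\subsection{Forward only Smoothing}

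The recursion of \cite{dds2} starts from $V_0=v_0$ and sets
\begin{equation}
V_k(x)=v_k(x)+\frac{1}{q_k(x)}\int\mu_{k-1}(dz)f(z,x)V_{k-1}(z).
\label{eq:V}
\end{equation}
The estimate is
$$
\Xi_n[\epsilon,N,\mathcal{V}_n,y_{0:n}]=\mu_n(V_n)=\sum_{i=1}^N\frac{G_n^i}{\sum_{j=1}^NG_n^j}V_n(X_n^i).
$$
In the appendix of \cite{martin} the recursion is written for pairs $(x,u)$, with transition density $f(z,x)g(x,u)$; the factor $g(x,u)$ cancels, which leaves \eqref{eq:V}. The algorithm evaluates $V_k$ only at the particles, but \eqref{eq:V} defines it on all of $\X$, and this function is determined by $\mathscr{F}_{k-1}$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Set-Up}

Fix $n$. Under the exact model and given $X_k=x$, let $b_k(x)$ be the likelihood of the later observations and $R_k(x)$ the smoothed value of the later terms of the functional:
$$
b_k(x)=\mathbb{E}\bigg[\prod_{j=k+1}^ng_j(X_j)\,\bigg|\,X_k=x\bigg],\qquad
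R_k(x)=\frac{1}{b_k(x)}\mathbb{E}\bigg[\sum_{l=k+1}^nv_l(X_l)\prod_{j=k+1}^ng_j(X_j)\,\bigg|\,X_k=x\bigg].
$$
These expectations are for the Markov chain with transition density $f$ started from $x$ at time $k$. Both functions are deterministic and bounded, $b_k$ is positive, $b_n=1$ and $R_n=0$. Set
\begin{equation}
h_k=V_k+R_k,\qquad T_k=\frac{\mu_k(b_kh_k)}{\mu_k(b_k)}\quad(0\leq k\leq n),\qquad T_{-1}=\mathbb{E}[\mathcal{V}_n(X_{0:n})|y_{0:n}].
\label{eq:T}
\end{equation}
The sequence $T_k$ runs from the target $T_{-1}$ to the estimate $T_n=\mu_n(V_n)$.

Hoeffding's inequality \cite{hoeffding} states that if $\xi^1,\dots,\xi^N$ are independent and centred, with $|\xi^i|\leq c$, then $\mathbb{P}(|\sum_i\xi^i|>tc\sqrt{N})\leq2e^{-t^2/2}$ for $t>0$. Integrating in $t$ gives, for $1\leq p<\infty$,
\begin{equation}
\bigg\|\sum_{i=1}^N\xi^i\bigg\|_p\leq c_p\,c\sqrt{N},\qquad c_p:=\bigg(2p\int_0^\infty t^{p-1}e^{-t^2/2}dt\bigg)^{1/p}.
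\label{eq:hoeffding}
\end{equation}

\subsection{Result}

\begin{theorem}\label{theo:main}
Assume (A1). Then for all $1\leq p<\infty$, $\epsilon>0$, $N\geq1$, $n\geq0$ and $y_{0:n}$,
$$
\big\|\Xi_n[\epsilon,N,\mathcal{V}_n,y_{0:n}]-\mathbb{E}[\mathcal{V}_n(X_{0:n})|y_{0:n}]\big\|_p\leq(n+1)\bigg[\frac{a_p\delta(\epsilon)}{\sqrt{N}}+C\epsilon\bigg],
$$
where $a_p=4c_p\rho^4\overline{v}$ and $C=4\rho^3LM\overline{v}$.
\end{theorem}

\begin{proof}
Fix $0\leq k\leq n$. By Lemma \ref{lem:main},
$$
T_{k-1}=\frac{\int q_kg_kb_kh_k}{\int q_kg_kb_k},\qquad b_k\geq\rho^{-2}\|b_k\|,\qquad\Osc(h_k)\leq K.
$$
Let $S_k$ be the same ratio of integrals with $g_k^\epsilon$ in place of the factor $g_k$. It is $\mathscr{F}_{k-1}$-measurable and is an average of $h_k$, and
\begin{equation}
\int q_kg_k^\epsilon b_k(h_k-S_k)=0,\qquad|h_k-S_k|\leq K.
\label{eq:centred}
\end{equation}
Hence, by \eqref{eq:local_bias},
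\begin{equation}
|T_{k-1}-S_k|=\frac{\big|\int q_k(g_k-g_k^\epsilon)b_k(h_k-S_k)\big|}{\int q_kg_kb_k}\leq\rho LM\epsilon K=C\epsilon.
\label{eq:step_bias}
\end{equation}
Next, by the definition of $\mu_k$,
$$
T_k-S_k=\frac{\sum_{i=1}^NG_k^ib_k(X_k^i)[h_k(X_k^i)-S_k]}{\sum_{i=1}^NG_k^ib_k(X_k^i)}.
$$
The denominator is at least $N\underline{\alpha}(\epsilon)\rho^{-2}\|b_k\|$. Given $\mathscr{F}_{k-1}$, the summands in the numerator are independent, bounded by $\overline{\alpha}(\epsilon)\|b_k\|K$, and centred by \eqref{eq:cond_mean} and \eqref{eq:centred}. Applying \eqref{eq:hoeffding} conditionally gives
\begin{equation}
\|T_k-S_k\|_p\leq\frac{c_p\rho^2K\delta(\epsilon)}{\sqrt{N}}=\frac{a_p\delta(\epsilon)}{\sqrt{N}}.
\label{eq:step_mc}
\end{equation}
The error is $\sum_{k=0}^n(T_k-T_{k-1})$, so the theorem follows from \eqref{eq:step_bias}, \eqref{eq:step_mc} and the triangle inequality.
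\end{proof}

\begin{rem}
Theorem 4.1 of \cite{martin} is this inequality with unspecified $a_p$ and $C$, and with $\delta(\epsilon)$ replaced by $\overline{\delta}(\epsilon)=\max\{\delta(\epsilon)\max\{\delta(\epsilon)^2,\delta(\epsilon)^4\},\delta(\epsilon)^3\}$. As $\delta(\epsilon)\geq1$, we have $\overline{\delta}(\epsilon)=\delta(\epsilon)^5\geq\delta(\epsilon)$, so that theorem follows in full. The extra powers in \cite{martin} come from mixing estimates for the ABC model. They are absent here because $b_k$ and $R_k$ do not involve $\epsilon$. Likewise, no filtering bound is needed because Lemma \ref{lem:main} holds for arbitrary measures $\mu_k$, whether or not they are close to a filter.
\end{rem}

The lower bound on the kernel was needed only for the denominator of $T_k-S_k$. It can be removed by a few more lines, which are given in Appendix \ref{app:ind}. If all the weights vanish at time $k$, we let $\mu_k$ weight the particles equally.

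\begin{theorem}\label{theo:ind}
Assume (A1), except that $\underline{\alpha}(\epsilon)$ may be zero. Then for each $1\leq p<\infty$ there is an $a_p'<\infty$, depending only on $p$, $\rho$ and $\overline{v}$, such that for all $\epsilon>0$, $N\geq1$, $n\geq0$ and $y_{0:n}$,
$$
\big\|\Xi_n[\epsilon,N,\mathcal{V}_n,y_{0:n}]-\mathbb{E}[\mathcal{V}_n(X_{0:n})|y_{0:n}]\big\|_p\leq(n+1)\bigg[a_p'\sqrt{\frac{\overline{\alpha}(\epsilon)}{N}}+C\epsilon\bigg].
$$
\end{theorem}

\begin{rem}
For a normalized indicator or exponential kernel on a box, $\overline{\alpha}(\epsilon)$ is of order $\epsilon^{-d_y}$ as $\epsilon\to0$, whereas $\delta(\epsilon)$ is infinite or exponentially large in $1/\epsilon$. The choice $\epsilon=N^{-1/(d_y+2)}$ then gives an error $\mathcal{O}\big((n+1)N^{-1/(d_y+2)}\big)$. For filtering with simulated observations, rates of this form go back to \cite{djp}.
\end{rem}

\section{Summary}\label{sec:summary}

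We have proved the combined ABC and SMC error bound of \cite{martin}, with a better dependence on the tolerance, by comparing the algorithm with the exact model one time step at a time. The argument keeps the strong mixing condition on $f$, which in practice restricts it to compact state spaces. It also adds the sampling errors by the triangle inequality. This is enough for the theorem, but it does not capture the cancellation between time steps that is exploited in \cite{dds2,dubarry}.

\appendix

\section{Technical Result}\label{app:tech}

The following lemma is deterministic.

\begin{lem}\label{lem:main}
Suppose that $f,g_0,\dots,g_n$ take values in $[\rho^{-1},\rho]$ and that $\|v_k\|\leq\overline{v}$ for all $k$. Let $\mu_0,\dots,\mu_n$ be any probability measures on $\X$. Starting from $q_0=\eta_0$ and $V_0=v_0$, define $q_k$, $V_k$, $h_k$ and $T_k$ by \eqref{eq:q}, \eqref{eq:V} and \eqref{eq:T}. Then for $0\leq k\leq n$,
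$$
\text{(i)}\quad T_{k-1}=\frac{\int q_kg_kb_kh_k}{\int q_kg_kb_k},\qquad
\text{(ii)}\quad b_k\geq\rho^{-2}\|b_k\|,\qquad
\text{(iii)}\quad\Osc(h_k)\leq4\rho^2\overline{v}.
$$
\end{lem}

\begin{proof}
For $1\leq k\leq n$ the Markov property gives
\begin{equation}
b_{k-1}(z)=\int f(z,\cdot)g_kb_k,\qquad b_{k-1}(z)R_{k-1}(z)=\int f(z,\cdot)g_kb_k(v_k+R_k).
\label{eq:back}
\end{equation}

(i) For $k=0$, integrate $x_{1:n}$ out in the definition \eqref{eq:target}--\eqref{eq:smoother} of $T_{-1}$. For $k\geq1$, \eqref{eq:back} and Fubini's theorem give $\mu_{k-1}(b_{k-1})=\int q_kg_kb_k$ and, using \eqref{eq:V} for the first identity below,
$$
\mu_{k-1}(b_{k-1}V_{k-1})=\int q_kg_kb_k(V_k-v_k),\qquad
\mu_{k-1}(b_{k-1}R_{k-1})=\int q_kg_kb_k(v_k+R_k).
$$
Add these two identities and divide by $\mu_{k-1}(b_{k-1})$.

(ii) We have $b_n=1$, and by \eqref{eq:back} $b_{k-1}$ lies between $\rho^{-1}\int g_kb_k$ and $\rho\int g_kb_k$. In particular this integral is positive and finite.

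(iii) Put $\lambda=1-\rho^{-2}$. Let $m$ be a probability measure, $\varphi$ a bounded function and $\kappa$ a function with values in $[\rho^{-1},\rho]$. The probability measure $\kappa\,dm/m(\kappa)$ equals $\rho^{-2}m$ plus a non-negative measure of mass $\lambda$. So, as $\kappa$ varies, $m(\kappa\varphi)/m(\kappa)$ stays in an interval of length $\lambda\Osc(\varphi)$. Apply this to \eqref{eq:V} with $m=\mu_{k-1}$ and $\kappa=f(\cdot,x)$, and to \eqref{eq:back} with $m(dx)\propto g_k(x)b_k(x)dx$ and $\kappa=f(z,\cdot)$. This gives
$$
\Osc(V_k)\leq2\overline{v}+\lambda\Osc(V_{k-1}),\qquad\Osc(R_{k-1})\leq2\overline{v}+\lambda\Osc(R_k).
$$
Now $\Osc(V_0)\leq2\overline{v}$, $\Osc(R_n)=0$ and $2\overline{v}+\lambda\cdot2\rho^2\overline{v}=2\rho^2\overline{v}$. By induction every $V_k$ and every $R_k$ has oscillation at most $2\rho^2\overline{v}$.
\end{proof}

\section{ABC Error}\label{app:abc}

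\begin{proof}[Proof of Theorem \ref{theo:abc}]
In Lemma \ref{lem:main} choose recursively $\mu_k(dx)\propto q_k(x)g_k^\epsilon(x)dx$, so that $T_k=S_k$. The derivation of \eqref{eq:step_bias} is valid for any measures $\mu_k$, so summing it over $k$ gives
$$
|\mu_n(V_n)-\mathbb{E}[\mathcal{V}_n(X_{0:n})|y_{0:n}]|\leq C\epsilon(n+1).
$$
Now keep the same $\mu_k$, and hence the same $q_k$ and $V_k$, but apply the lemma to the model with likelihoods $g_k^\epsilon$. Part (i) reads $T_{k-1}=T_k$ for every $k$. Therefore $\mu_n(V_n)=\mathbb{E}^\epsilon[\mathcal{V}_n(X_{0:n})|y_{0:n}]$.
\end{proof}

The separate bound on the SMC error, Theorem A.1 of \cite{martin}, follows in the same way. Run the proof of Theorem \ref{theo:main} for the model with likelihoods $g_k^\epsilon$; then $S_k=T_{k-1}$ and only \eqref{eq:step_mc} remains.

\section{Kernels without a Lower Bound}\label{app:ind}

We use Rosenthal's inequality \cite{rosenthal} in the following form. For $p\geq2$ there is an $r_p<\infty$ such that, for i.i.d.~$\zeta^1,\dots,\zeta^N$ in $\mathbb{L}_p$,
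$$
\bigg\|\frac1N\sum_{i=1}^N(\zeta^i-\mathbb{E}[\zeta^i])\bigg\|_p\leq r_p\big(N^{-1/2}\|\zeta^1\|_2+N^{1/p-1}\|\zeta^1\|_p\big).
$$

\begin{proof}[Proof of Theorem \ref{theo:ind}]
We may take $p\geq2$. Lemma \ref{lem:main} and \eqref{eq:step_bias} hold unchanged. With $D=T_k-S_k$ and $\tau=\overline{\alpha}(\epsilon)/N$, it is therefore enough to show that $\|D\|_p\leq a_p'\sqrt{\tau}$. As $|D|\leq K$, we may assume $\tau\leq1$. Set
$$
w^i=\frac{G_k^ib_k(X_k^i)}{\|b_k\|},\qquad A=\frac1N\sum_{i=1}^Nw^i[h_k(X_k^i)-S_k],\qquad B=\frac1N\sum_{i=1}^Nw^i.
$$
Then $A=DB$, including when all the weights vanish. By \eqref{eq:cond_mean} and \eqref{eq:centred}, $\mathbb{E}[A|\mathscr{F}_{k-1}]=0$. By \eqref{eq:cond_mean}, Lemma \ref{lem:main}(ii) and $g_k^\epsilon\geq\rho^{-1}$, we have $\overline{B}:=\mathbb{E}[B|\mathscr{F}_{k-1}]\geq\rho^{-3}$. The identity $\overline{B}D=A-D(B-\overline{B})$ now gives
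$$
|D|\leq\rho^3\big(|A|+K|B-\overline{B}|\big).
$$
For $r\geq1$,
$$
\mathbb{E}[(w^i)^r|\mathscr{F}_{k-1}]\leq\overline{\alpha}(\epsilon)^{r-1}\,\mathbb{E}[G_k^i|\mathscr{F}_{k-1}]\leq\rho\,\overline{\alpha}(\epsilon)^{r-1}.
$$
So Rosenthal's inequality, applied conditionally, bounds each of $\|A\|_p$ and $K\|B-\overline{B}\|_p$ by
$$
r_pK\big(\sqrt{\rho\tau}+\rho^{1/p}\tau^{1-1/p}\big)\leq2r_pK\sqrt{\rho\tau}.
$$
One can take $a_p'=K\max\{1,4r_p\rho^{7/2}\}$.
\end{proof}

\end{document}
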